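# The Revenue Cost of Exact Truthfulness in Dynamic Reserve Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns reserve prices from past bids gives buyers a reason to shade those bids. We determine how much revenue it costs to remove this incentive entirely in $T$ repeated second-price auctions with $n$ buyers. Value profiles in $[0,1]^n$ are drawn i.i.d. from an unknown distribution, and the seller knows how each buyer discounts the future. A policy is *truthful* if truthful bidding is an exact equilibrium for every distribution.

For anonymous reserves and discount factors $\delta_i\in[1/2,1)$, the minimax regret of truthful policies is $\min\{T,\sqrt T+\Lambda\}$ up to factors polylogarithmic in $nT$. Here $\Lambda$ is the *Euclidean norm* of the distinct horizons $1/(1-\delta_i)$. The lower bound uses the maximum modulus principle, and the matching policy uses the polynomials behind quantum search.

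For lazy personalized reserves and geometric discounting, the cost is instead a maximum over buyers. We determine it up to an additive $O(n^{1/3}T^{2/3})$ by a formula from renewal theory.

## 1. Introduction

Ad exchanges sell to the same advertisers many times, and they use earlier bids to choose later reserve prices. Each auction may be truthful on its own while the sequence is not, because a low bid today can buy a low reserve tomorrow.

Deng et al. (2021) measure this effect by the marginal gain from scaling all bids down. They show that when reserves scale with bids, the incentive to shade is proportional to the revenue that the reserves collect. They also observe that a randomized policy can push back. If bids change the *probabilities* of different reserves, the resulting incentive to raise bids can offset the incentive to shade. Whether their policies achieve this depends on the value distribution. They leave open the general landscape of tradeoffs, and the case of anonymous reserves.

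In this paper we ask for the offset to be exact, for every distribution and every deviation, and we determine the revenue that must be given up. We allow any number of buyers and correlated values. Each buyer has her own degree of patience, which the seller knows. Regret is measured under truthful bidding, against the best fixed reserves of the same kind.

**Our Contributions.** We first identify what truthfulness requires (Section 3). Call a policy *balanced* if a buyer's bids do not affect the discounted distribution of her reserves, although they may affect when each reserve is used. Balanced policies are truthful. Conversely, a truthful policy must be balanced whenever the other buyers' bids are constant over time. For one buyer the two properties are equivalent.

For lazy personalized reserves, the format studied by Deng et al., we give an explicit formula (Section 4). Each non-increasing discount sequence $\gamma$ defines a random walk. Let $\rho(\gamma)=T/\mathbb E[N]$, where $N$ is the number of steps the walk needs to pass 1. Every truthful policy has regret at least $\max_i\rho(\gamma_i)$. Under geometric discounting, a simple policy attains this value up to $O(n^{1/3}T^{2/3})$, and a variant has regret $O(\sqrt{nT}+\max_iH_i\log T)$, where $H_i=1/(1-\delta_i)$.

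Our main result concerns anonymous reserves with discount factors in $[1/2,1)$ (Section 5). One price schedule must now satisfy every buyer. We prove that the minimax regret lies between
$$\Omega\big(\min\{T,\sqrt T+\Lambda\}\big)\quad\text{and}\quad O\big(\sqrt T+\Lambda\log^4(nT)\big),\qquad \Lambda=\Big(\sum_{\text{distinct }H_i}H_i^2\Big)^{1/2}.$$
Thus $n$ buyers with different horizons of order $H$ cost about $H\sqrt n$. For example, take $\sqrt T$ buyers with different horizons of order $T^{3/4}$. Personalized reserves can be learned truthfully with regret $O(T^{3/4}\log T)$, while every truthful anonymous policy has linear regret.

**Related Work.** Amin et al. (2013) introduced regret minimization against a discounting buyer and proved a lower bound of the order of her horizon. Later work limits misreporting through batching, differential privacy or delay (Liu et al., 2018; Abernethy et al., 2019; Golrezaei et al., 2019; Drutsa, 2020; Haghtalab et al., 2022). These policies are not exactly truthful.

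Kanoria & Nazerzadeh (2021) learn each buyer's reserve from the other buyers, which is effective when buyers are statistically similar. Huh & Kandasamy (2024) obtain exact truthfulness even for adversarial types. Their regret grows as $\sqrt{HT}$ times the inverse of the smallest penalty for a misreport, and that penalty vanishes for a continuum of values. Zuo (2026) obtains regret $\Theta(H)$ with menus for one buyer whose value is fixed. We know of no published tight bound for exactly truthful reserve learning with several discount factors.

Without discounting, our formula gives $T/e$, in agreement with Bergemann & Schlag (2008) and Balseiro et al. (2021). Gains from unequal patience are studied by Lehrer & Pauzner (1999) and Vanunts & Drutsa (2019). Balance is related to the quotas of Jackson & Sonnenschein (2007) and to the report-independent continuation utilities of Mirrokni et al. (2020). Both of those use knowledge of the distributions.

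Section 5 borrows from other fields. Performance limits caused by forced zeros are classical in control theory (Zames & Francis, 1983). Searching $n$ items takes polynomials of degree about $\sqrt n$ (Nisan & Szegedy, 1994; Grover, 1996; Beals et al., 2001). Our search routine adapts ideas of Dürr & Høyer (1996) and Lin & Lin (2016), and the same Euclidean norm governs quantum search with unequal query times (Ambainis, 2010). Our policy is an ordinary randomized one.

## 2. Preliminaries

There are $n$ buyers and $T\ge2$ rounds, with one query per round. The value profiles $v_t\in[0,1]^n$ are drawn independently across rounds from an unknown distribution $F$. Values within a profile may be correlated.

In round $t$, each buyer learns her value and submits a bid in $[0,1]$. The highest bidder $i$, with ties broken by index, wins if her bid is at least her reserve $r_{i,t}\in[0,1]$. She then pays the larger of her reserve and the highest competing bid, which is 0 if $n=1$.

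Buyer $i$ maximizes the expectation of $\sum_t\gamma_{i,t}u_{i,t}$, where $u_{i,t}$ is her quasi-linear utility in round $t$. The weights $\gamma_{i,1}\ge\dots\ge\gamma_{i,T}>0$ are known to the seller. Discounting is *geometric* if $\gamma_{i,t}=\delta_i^{t-1}$ with $\delta_i\in(0,1]$. The buyer's *horizon* is then $H_i=1/(1-\delta_i)$.

### 2.1. Reserve Pricing Policy

The seller commits to a policy. In round $t$, it draws the reserves from a distribution that depends measurably on the earlier bids. We write $\mu_{i,t}(b)$ for the distribution of $r_{i,t}$ when the array of bids is $b$. The policy is *anonymous* if all buyers always have the same reserve, and we then write $\mu_t(b)$.

Our lower bounds also cover policies with a hidden random state. They use only these marginal distributions, and only deviations that depend on the buyer's own values.

### 2.2. Truthfulness and Regret

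A policy is *truthful* if, for every $F$ and every buyer, bidding truthfully is optimal among all strategies when the others bid truthfully. Strategies may depend on $F$ and on the whole past.

The *regret* of a policy is the supremum over $F$ of the expected undiscounted revenue of the best fixed reserves minus that of the policy, under truthful bidding. Let $\mathsf{Reg}_{\rm pers}$ be the infimum of the regret over truthful policies. Define $\mathsf{Reg}_{\rm anon}$ in the same way, with both the policy and the benchmark anonymous.

If the two highest bids are $v'\ge v''$ and the highest bidder has reserve $r$, the revenue is
$$\mathsf{rev}(r)=r\,\mathbf 1\{v'\ge r\}+(v''-r)^+. \tag{1}$$
We use two standard statistical facts, proved in Appendix A.1.

**Lemma 2.1.** *(a) Maximizing empirical revenue on $m$ samples loses, in expectation, $O(\sqrt{n/m})$ per round for personalized reserves. It loses $O(1/\sqrt m+1/T)$ per round for an anonymous reserve chosen from $\{0,1/T,\dots,1\}$.*

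*(b) Every policy has regret $\Omega(\sqrt T)$.*

## 3. Balanced Policy

**Definition 3.1.** A policy is *balanced* if, for every buyer $i$, the measure
$$\nu_i(b)=\sum_{t=1}^T\gamma_{i,t}\,\mu_{i,t}(b)$$
does not depend on the bids of buyer $i$.

**Theorem 3.2.** *(a) Every balanced policy is truthful.*

*(b) Suppose a policy is truthful, even just for product distributions. If each buyer other than $i$ repeats a fixed bid in all rounds, then $\nu_i(b)$ does not depend on the bids of buyer $i$.*

*Proof.* Let $c_t$ be the highest competing value in round $t$. Whatever buyer $i$ bids, her utility in that round is at most $(v_{i,t}-\max\{r_{i,t},c_t\})^+$, with equality if she is truthful. Let
$$s(r)=\mathbb E\big[(v_{i,t}-\max\{r,c_t\})^+\big].$$
The current values are independent of the current reserve. Her total expected utility is therefore at most $\mathbb E\int s\,d\nu_i(b)$, again with equality if she is truthful. Under a balanced policy this bound does not depend on her strategy, which proves (a). Part (b) follows by backward induction (Appendix A.2). □

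Under a balanced policy, a bid has no effect on the bidder's discounted future utility. The dynamic-IC metric of Deng et al. (2021), with future rounds weighted by $\gamma_i$, therefore equals 1 whenever it is defined.

The theorem also shows where any gain must come from. With one buyer who does not discount, $\sum_t\mu_t$ is fixed. Every truthful policy then earns exactly as much as one static random reserve, on every distribution. Learning from this buyer can help only if she and the seller weigh the rounds differently.

## 4. Personalized Reserves

Fix a discount sequence $\gamma$. Let $w_t=\sum_{s>t}\gamma_s/\sum_s\gamma_s$ be the share of weight remaining after round $t$. The intervals $I_t=(w_t,w_{t-1}]$ partition $(0,1]$, and $|I_t|$ is proportional to $\gamma_t$.

Draw a round $t$ uniformly, and then draw $\xi$ uniformly from $I_t$. For independent copies $\xi_1,\xi_2,\dots$, define
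$$N=\min\{k:\xi_1+\dots+\xi_k>1\},\qquad \rho(\gamma)=\frac{T}{\mathbb E[N]}.$$
We write $\gamma^{>k}$ for the sequence $(\gamma_{k+1},\dots,\gamma_T)$, whose length $T-k$ replaces $T$ in this definition.

**Theorem 4.1.** *For every $1\le k<T$,*
$$\max_i\rho(\gamma_i)\ \le\ \mathsf{Reg}_{\rm pers}\ \le\ \max_i\rho(\gamma_i^{>k})+k+O\big(T\sqrt{n/k}\big).$$

*Proof.* Let $\Phi(y)=\Pr[\xi>y]$, and let $U(x)=\sum_{j\ge0}\Pr[\xi_1+\dots+\xi_j\le x]$ be the renewal function. It is continuous and strictly increasing on $[0,1]$, with $U(0)=1$ and $U(1)=\mathbb E[N]$. The associated measure $U(ds)$ has a unit atom at 0. For $x\in[0,1]$,
$$U(x)=1+\mathbb E\big[U(x-\xi)\mathbf 1\{\xi\le x\}\big],\qquad \int_{[0,x]}\Phi(x-s)\,U(ds)=1. \tag{2}$$
The first identity conditions on the first step. The second says that the walk crosses $x$ exactly once.

*Lower bound.* Consider a truthful policy with regret $R$. Give buyer $i$ the constant value $v>0$ and all others the value 0. Let $\mu_t^v$ be the distribution of her reserve in round $t$. By Theorem 3.2(b), the probability measure $\nu=\sum_t|I_t|\mu_t^v$ does not depend on $v$. The regret on this instance is
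$$\sum_t\int_0^v\big(1-\mu_t^v[y,v]\big)\,dy.$$

Suppose numbers $a_t\in[0,1]$ satisfy $\sum_t|I_t|a_t=1-x$. Since $|I_t|$ is non-increasing, their sum is smallest when the earliest rounds are filled first, and it then equals $T\Phi(x)$. Hence
$$R\ge T\int_0^v\Phi\big(\nu[y,v]\big)\,dy\qquad\text{for all }v\in(0,1].$$

Put $X(y)=\nu[0,y)$. For $x\in[0,1]$, let $v_x$ be the largest $v\in[0,1]$ with $X(v)\le x$. If $y\le v<v_x$, then $\nu[y,v]\le x-X(y)$. Letting $v$ increase to $v_x$ gives
$$R\ge T\int_0^1\Phi\big(x-X(y)\big)\mathbf 1\{X(y)\le x\}\,dy,$$
and this is trivial if $v_x=0$. Set $x=1-s$ and integrate against $U(ds)$ on $[0,1]$. By (2), $R\cdot U(1)\ge T$.

*Upper bound.* We first imitate a given target reserve $p$ for one buyer. Let $q=U/U(1)$, so that $q(0)=\rho(\gamma)/T$ and $q(1)=1$. Choose $x$ with $q(x)=\max\{p,q(0)\}$. In round $t$, draw $\xi$ uniformly from $I_t$ and set
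$$r=\begin{cases}q(\xi),&\xi>x,\\ q(x-\xi),&\xi\le x.\end{cases} \tag{3}$$
When rounds are weighted by $|I_t|$, the variable $\xi$ is uniform on $[0,1]$. Reflecting $[0,x]$ preserves the uniform distribution. The discounted distribution of $r$ therefore does not depend on $p$.

Now weight the rounds equally, and fix a value profile in which this buyer is highest. We claim that
$$\mathbb E[\mathsf{rev}(r)]\ge\mathsf{rev}(p)-q(0). \tag{4}$$
This is trivial if $\mathsf{rev}(p)\le q(0)$. Otherwise there are two cases.

- If $\mathsf{rev}(p)=p=q(x)$, then $\mathbb E[\mathsf{rev}(r)]\ge\mathbb E[q(x-\xi)\mathbf 1\{\xi\le x\}]=p-q(0)$, by the first identity in (2).
- If $\mathsf{rev}(p)=v''=q(y)$ with $y\ge x$, then $\mathbb E[\mathsf{rev}(r)]\ge q(y)(1-\Phi(y))$. The second identity gives $U(y)\Phi(y)\le1$, so this is at least $v''-q(0)$.

The policy uses reserve 0 for $k$ rounds and computes the empirically optimal reserves. It then applies (3) to each buyer $i$ with the sequence $\gamma_i^{>k}$. This policy is balanced, and the regret bound follows from (4) and Lemma 2.1. □

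Under (3), the reserve falls from 1 to the target, drops to $q(0)$, and climbs back to the target. A buyer who lowers the target changes only the order in which she meets these prices.

Let $\mathrm{dur}(\gamma)=\sum_tt\gamma_t/\sum_t\gamma_t$. Then $T\,\mathbb E[\xi]=\mathrm{dur}(\gamma)-1/2$, and Wald's identity gives $1\le\mathbb E[N]\,\mathbb E[\xi]\le2$. Therefore
$$\mathrm{dur}(\gamma)/4\le\rho(\gamma)\le\mathrm{dur}(\gamma). \tag{5}$$
Geometric discounting gives $\rho=\Theta(\min\{H,T\})$. Without discounting, $\xi$ is uniform and $\rho=T/e$.

**Corollary 4.2.** *Under geometric discounting,*
$$0\le\mathsf{Reg}_{\rm pers}-\max_i\rho(\gamma_i)\le O(n^{1/3}T^{2/3})\quad\text{and}\quad\mathsf{Reg}_{\rm pers}=O\big(\sqrt{nT}+\max_iH_i\log T\big).$$

**Corollary 4.3.** *Fix $n$ and an infinite, positive, non-increasing discount sequence for each buyer. Then $\mathsf{Reg}_{\rm pers}=o(T)$ if and only if $\mathrm{dur}(\gamma_{i,1},\dots,\gamma_{i,T})=o(T)$ for every $i$.*

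Both are proved in Appendix A.3. For instance, truthful no-regret learning is possible for $\gamma_t=1/t$, although the total weight is infinite. It is impossible for $\gamma_t=t^{-a}$ with $0\le a<1$.

## 5. Anonymous Reserves

In this section discounting is geometric, with every $\delta_i\in[1/2,1)$. Buyers with the same discount factor form a *group*. Write $\delta_g$ and $H_g$ for the factor and horizon of group $g$, and let $\Lambda=(\sum_gH_g^2)^{1/2}$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $n$, all $T\ge2$, and all known discount factors in $[1/2,1)$,*
$$c\min\{T,\sqrt T+\Lambda\}\ \le\ \mathsf{Reg}_{\rm anon}\ \le\ C\big(\sqrt T+\Lambda\log^4(nT)\big).$$

Both directions use the generating function $\sum_t\mu_t(b)z^{t-1}$. Balance says that at $z=\delta_g$ this function ignores group $g$. A component of the policy that depends jointly on several groups must thus vanish at all of their discount factors, and each such zero costs time.

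### 5.1. Lower Bound

By Lemma 2.1(b), it suffices to show that a truthful policy has regret $R\ge\min\{T,\Lambda\}/400$. Keep one buyer from each group and give all other buyers value 0. We may thus assume that the $\delta_i$ are distinct.

*Step 1: the instances.* For $x\in\{0,1\}^n$, give buyer $i$ the constant value $(1+x_i)/2$. Let $p_t(x)$ be the probability that the reserve in round $t$ exceeds $1/2$. At $x=0$, such a reserve loses $1/2$. At a unit vector $e_i$, any other reserve loses at least $1/2$. Hence
$$\sum_tp_t(0)\le2R,\qquad\sum_t\big(1-p_t(e_i)\big)\le2R.$$

Expand the generating function as a multilinear polynomial in $x$:
$$P(z,x)=\sum_{t=1}^Tp_t(x)z^{t-1}=\sum_{S\subseteq[n]}P_S(z)\prod_{i\in S}x_i.$$
The right side defines $P$ for all $x\in\mathbb C^n$. By Theorem 3.2(b), $P(\delta_i,x)$ does not depend on $x_i$, so
$$P_S(\delta_i)=0\qquad\text{whenever }i\in S. \tag{6}$$
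Also $P_{\{i\}}(z)=P(z,e_i)-P(z,0)$. For every $M>1$, this gives
$$P_{\{i\}}(1-1/M)\ \ge\ M\big(1-e^{-T/M}\big)-4R\ \ge\ \tfrac12\min\{M,T\}-4R. \tag{7}$$

Taking $M=H_i$ and using (6) shows that $\min\{H_i,T\}\le8R$. From now on let $M=16R$. If $M\ge T$ we are done, so assume $M<T$. Then $H_i\le M/2$ for all $i$.

Put $z_0=1-1/M$ and $a=\sqrt{z_0}$, so that $\delta_i<z_0<a$ and $1-a\ge1/(2M)$. We have
$$P_{\{i\}}(z_0)\ge M/4,\qquad |P(z,x)|\le2M\quad\text{for }|z|=a,\ x\in[0,1]^n. \tag{8}$$
The first bound follows from (7). The second holds at the vertices of the cube by summing a geometric series, and inside it by multilinearity.

*Step 2: a bound outside the cube.* Define
$$y_i(z)=\frac{(z-a)^2}{(z-\delta_i)(z-a^2/\delta_i)}.$$
In the disc $|z|\le a$, its only pole is a simple one at $\delta_i$. At the point of the circle $|z|=a$ with argument $\theta$,
$$y_i(z)=\frac{2-2\cos\theta}{\delta_i/a+a/\delta_i-2\cos\theta}\in[0,1].$$
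At $z_0$ it is negative. Indeed $y_i(z_0)=-\alpha_i$, where
$$\alpha_i=\frac{\delta_i(1-a)^2}{(z_0-\delta_i)(1-\delta_i)}\ \ge\ \frac{H_i^2}{8M^2}.$$

For each $i$, substitute either $y_i(z)$ or the constant 1 for $x_i$ in $P(z,x)$. The poles are simple and distinct, so (6) cancels all of them. The resulting function of $z$ is holomorphic on the closed disc, and by (8) it is bounded by $2M$ on the circle. The maximum modulus principle gives
$$|P(z_0,x)|\le2M\qquad\text{for all }x\in\prod_i\{-\alpha_i,1\}.$$

*Step 3: orthogonality.* Let $X_i\in\{-\alpha_i,1\}$ be independent random variables with mean zero. Then $\mathbb E[X_i^2]=\alpha_i$, and distinct multilinear monomials in $X$ are orthogonal. Hence
$$4M^2\ \ge\ \mathbb E\big[P(z_0,X)^2\big]\ \ge\ \sum_i\alpha_iP_{\{i\}}(z_0)^2\ \ge\ \frac{\Lambda^2}{8M^2}\cdot\frac{M^2}{16}.$$
Thus $\Lambda\le\sqrt{512}\,M<400R$. □

In these instances the seller knows every value after one round. The loss comes entirely from the restrictions that truthfulness places on using this knowledge.

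### 5.2. Upper Bound

We may assume $\Lambda\le T$. Let $L=\lceil3\log_2(2nT)\rceil$. Sort the groups into *buckets*
$$B_j=\{g:2^{j-1}<H_g\le2^j\},$$
and discard the empty ones. At most $\lceil\log_2T\rceil\le L$ buckets remain. By the Cauchy–Schwarz inequality,
$$\sum_j2^j\sqrt{|B_j|}\le2\sqrt L\,\Lambda. \tag{9}$$

A function of the bids has *degree at most $d$ in $B_j$* if it is a finite sum of terms that each depend on at most $d$ groups of $B_j$. Dependence on groups outside $B_j$ is unrestricted. A distribution on the grid $\{0,1/T,\dots,1\}$ is treated as a vector of $T+1$ such functions.

The construction rests on two lemmas, proved in Appendices A.4 and A.5. The first says that empirical revenue maximization can be done in low degree.

**Lemma 5.2.** *For every $m\le T$ there is a distribution $f(b)$ on the grid, depending only on the first $m$ rounds, with the following properties.*

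1. *It has degree at most $d_j=O(L^{3/2}\sqrt{m|B_j|})$ in each bucket $B_j$.*
2. *For every $b$, it selects an empirically optimal grid reserve with probability at least $1-1/T$.*

The second says that, after a delay, very small changes in probabilities cancel the incentives created by a low-degree rule. Operator norms below refer to the supremum norm.

**Lemma 5.3.** *Given integers $d_j\ge1$, there are an integer $D=O(L\sum_j2^jd_j)$ and linear operators $\mathcal E_0,\dots,\mathcal E_{D-1}$ on bounded functions of the first $m$ rounds of bids, with $\sum_s\|\mathcal E_s\|\le T^{-4}$, such that*
$$\mathcal L(z)=z^DI+\sum_{s<D}z^s\mathcal E_s$$
*has the following property. If $f$ has degree at most $d_j$ in every $B_j$, then for every group $g$, the function $\mathcal L(\delta_g)f$ does not depend on the bids of $g$.*

*Proof of the upper bound in Theorem 5.1.* Apply the lemmas with $m=4^k$, for each $k\ge0$ with $4^k\le T$, to obtain $f_k$, $\mathcal L_k$ and $D_k$. By (9), there is a positive integer $\Gamma=O(L^3\Lambda)$ with $D_k\le\Gamma2^k$ for all these $k$.

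Let $t_k=4^k+\Gamma2^k$. When $t_k<T$, let $\mathcal T_k$ be the set of rounds $t$ with $t_k<t\le\min\{t_{k+1},T\}$. Let $\bar f$ be the uniform distribution on the grid. Define the policy by comparing coefficients in
$$\sum_{t=1}^T\mu_tz^t=\bar f\sum_{t=1}^Tz^t+\Big(1-\frac1T\Big)\sum_k\sum_{t\in\mathcal T_k}z^{t-D_k}\mathcal L_k(z)(f_k-\bar f). \tag{10}$$

*The policy is well defined.* The function $f_k$ appears only with powers of $z$ above $t_k-D_k\ge4^k$ and at most $T$. So $\mu_t$ depends only on earlier bids. The coordinates of $f_k-\bar f$ sum to zero, so by linearity those of $\mu_t$ sum to one.

Without the operators $\mathcal E_s$, we would have $\mu_t=\bar f$ for $t\le t_0$, and $\mu_t=(1-1/T)f_k+\bar f/T$ for $t\in\mathcal T_k$. Every coordinate would be at least $1/(T(T+1))$. These operators change a coordinate by at most $T^{-4}$ for each $k$, and so by at most $T^{-3}$ in total. Hence $\mu_t$ is non-negative.

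*The policy is truthful.* At $z=\delta_g$, no term on the right of (10) depends on group $g$. The policy is balanced, and Theorem 3.2(a) applies.

*Regret.* For $t\in\mathcal T_k$, the distribution $\mu_t$ is within $O(1/T)$ of $f_k$ in total variation. By Lemmas 2.1 and 5.2, the round loses $O(2^{-k}+1/T)$ in expectation. Since $|\mathcal T_k|\le3\cdot4^k+\Gamma2^k$, the regret is at most
$$t_0+O(1)+\sum_{k:\,4^k<T}O(2^k+\Gamma)=O\big(\sqrt T+\Lambda L^4\big).\qquad\square$$

## 6. Conclusions

When discounting is known, the bid-shading incentive of dynamic reserves can be cancelled exactly and for all value distributions at once. The cost depends on the reserve format. Under geometric discounting, apart from statistical error and logarithmic factors, it is the largest horizon for personalized reserves and the Euclidean norm of the distinct horizons for anonymous reserves, capped at $T$ in both cases.

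The results have limits. Our policies make truthful bidding an equilibrium, but not necessarily the only one. Our lower bounds concern exact truthfulness, so they do not cover approximately truthful policies or those that only have a dynamic-IC metric of 1. It remains open how quickly the cost $\Lambda$ falls as truthfulness is relaxed, and whether the logarithmic factors in Theorem 5.1 are needed.

## Appendix

## A. Omitted Proofs

### A.1. Proof of Lemma 2.1

(a) By (1), an anonymous reserve $r$ earns
$$r\Pr[v'\ge r]+\int_r^1\Pr[v''>y]\,dy.$$
An empirical distribution function on $m$ samples has uniform error above $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$ (Massart, 1990). The empirical revenue therefore has expected uniform error $O(1/\sqrt m)$. Rounding a reserve down to the grid loses at most $1/T$.

For personalized reserves, suppose buyer $i$ is highest with probability $\pi_i$, and is highest in $m_i$ of the samples. Condition on $m_i$ and apply the same bound. The expected uniform error in her contribution is at most
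$$O(\mathbb E\sqrt{m_i}/m)+\mathbb E|m_i/m-\pi_i|=O(\sqrt{\pi_i/m}).$$
These errors sum to $O(\sqrt{n/m})$.

(b) Let $\eta=1/(8\sqrt T)$. Give one buyer value 1 with probability $1/2\pm\eta$, and value $1/2$ otherwise. Give all others value 0. Reserves at most $1/2$ lose at least $\eta$ under the plus sign, and larger reserves lose at least $\eta$ under the minus sign. By Pinsker's inequality, the two distributions of $T$ samples are within $1/2$ in total variation. The two regrets therefore sum to at least $\eta T/2$. □

### A.2. Proof of Theorem 3.2(b)

Fix $\eta\in(0,1)$. Independently in each round, let each other buyer have her prescribed value with probability $1-\eta$, and value 0 otherwise. The distribution function $G$ of the highest competing bid is then positive on $[0,1]$.

Drop the index $i$, and let $b_t$ denote this buyer's bid. Let $\bar\mu_t(b_1,\dots,b_{t-1})$ be her reserve distribution averaged over the others' past bids, and put $\sigma_t=\sum_{s>t}\gamma_s\bar\mu_s$. We prove by backward induction that $\sigma_t$ depends only on $b_1,\dots,b_{t-1}$.

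This holds for $\sigma_T=0$. If it holds for $t+1$, then $\sigma_t=\gamma_{t+1}\bar\mu_{t+1}+\sigma_{t+1}$ depends only on $b_1,\dots,b_t$. It remains to remove the dependence on $b_t$.

Fix her first $t-1$ bids $h$ and two bids $\beta<\beta'$. Let $Y\subset[0,1]$ be a countable dense set containing $\beta$, $\beta'$ and the entries of $h$. Draw her values, independently of the others, from any distribution $F_0$ with an atom at every point of $Y$. If she bids $v$ after $h$ and is truthful later, her expected future utility is
$$V(v)=\int F_0(dw)\int_0^wG(y)\,\sigma_t(h,v)[0,y]\,dy. \tag{11}$$
Here we used $(w-\max\{r,c\})^+=\int_0^w\mathbf 1\{r\le y\}\mathbf 1\{c\le y\}\,dy$.

Let $x(v)$ be her probability of winning round $t$ with bid $v$ after $h$. It is non-decreasing. Since a single auction is truthful, bidding $\hat v$ with value $v$ costs her at most $|v-\hat v|\,|x(v)-x(\hat v)|$ in that round.

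For $v\in Y$, the event that her first $t$ values are $(h,v)$ has positive probability. Bidding $\hat v$ in round $t$ on this event must not be profitable. Applying this in both directions gives
$$|V(v)-V(\hat v)|\le\gamma_t\,|v-\hat v|\,|x(v)-x(\hat v)|\qquad(v,\hat v\in Y).$$
Sum over a partition of $[\beta,\beta']$ with points in $Y$, and let its mesh tend to zero. This yields $V(\beta)=V(\beta')$.

The same equality holds for the equal mixture of $F_0$ and a point mass at any $w\in[0,1]$. By linearity, the inner integral in (11) is the same for $\beta$ and $\beta'$ at every $w$. Since $G>0$, the distribution functions of $\sigma_t(h,\beta)$ and $\sigma_t(h,\beta')$ agree almost everywhere. They are right-continuous and the total masses are equal, so the measures coincide. This completes the induction.

Thus $\gamma_1\bar\mu_1+\sigma_1$ does not depend on her bids. Letting $\eta\to0$ proves the claim. □

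### A.3. Proofs of Corollaries 4.2 and 4.3

Under geometric discounting, $\gamma^{>k}$ is proportional to the first $T'=T-k$ terms of $\gamma$. Mark the quantities for this shorter sequence with primes.

The number $T\Phi(y)$ is the fractional number of rounds needed to use up a share $1-y$ of the total weight. The shorter sequence has less total weight, so $T'\Phi'\le T\Phi$. Using the second identity in (2) twice, with $*$ denoting convolution,
$$T'U(1)=(T'\Phi'*dU'*dU)(1)\le(T\Phi*dU*dU')(1)=TU'(1).$$
Hence $\rho(\gamma^{>k})\le\rho(\gamma)$. Theorem 4.1 with $k=\lceil n^{1/3}T^{2/3}\rceil$ gives the first claim of Corollary 4.2. If $k\ge T$, its upper bound is trivial.

For the second claim, apply (3) separately on each block of rounds $(2^k,\min\{2^{k+1},T\}]$, with targets learned from the first $2^k$ rounds. The discounted reserve distribution on each block is fixed, so the policy is balanced. By (4), (5) and Lemma 2.1, the block loses $O(\max_iH_i+\sqrt{n2^k})$. Summing over blocks gives the bound.

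In Corollary 4.3, necessity follows from Theorem 4.1 and (5). For sufficiency, fix $k$ and note that
$$\mathrm{dur}(\gamma^{>k})\le\Big(1+\frac{\gamma_1+\dots+\gamma_k}{\gamma_{k+1}}\Big)\mathrm{dur}(\gamma)=o(T).$$
Theorem 4.1 and (5) give $\limsup_T\mathsf{Reg}_{\rm pers}/T=O(\sqrt{n/k})$, and $k$ is arbitrary. □

### A.4. Proof of Lemma 5.2

*A low-degree search.* Suppose there are at most $s$ items, with marks $y_g\in\{0,1\}$, and let $k=\sum_gy_g$. Put $\ell=\lceil2\sqrt s\rceil$ and
$$\varphi(k)=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^{2L},\qquad\text{where }\sin^2\theta=k/s.$$
The function $(\sin\ell\theta/\sin\theta)^2$ is a polynomial of degree $\ell-1$ in $\sin^2\theta$. So $\varphi$ is a polynomial of degree at most $L\ell$. It satisfies $\varphi(0)=1$, and $0\le\varphi(k)\le4^{-L}$ for $1\le k\le s$. In particular, $\psi(k)=(1-\varphi(k))/k$ is also a polynomial.

A *search* returns "none" with probability $\varphi(k)$, and item $g$ with probability $y_g\psi(k)$. These probabilities have degree at most $L\ell$ in the marks. If some item is marked, the search returns a uniformly random marked item, except with probability at most $4^{-L}$.

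*Finding the top bids in a bucket.* Fix a bucket $B$ and let $K=mL$. We construct a random set $W\subseteq B$. Call it *complete* if, in each of the $m$ rounds, it contains the groups holding the two highest bids from $B$. Ties are broken by index.

If $|B|\le K$, take $W=B$. Otherwise, order the groups uniformly at random and cut them into at most $K$ consecutive blocks of size at most $s=\lceil|B|/K\rceil$.

Start with $W=\emptyset$. A group $g\notin W$ is *marked* if, in some round, it holds one of the two highest bids from $W\cup\{g\}$. Search the current block. If a group is returned, add it to $W$ and search the block again. Otherwise move to the next block. Stop when the blocks are exhausted or after $2K$ searches.

*Success probability.* First consider ideal searches, which never return a false "none", with no limit on their number. A group that is unmarked stays unmarked as $W$ grows. The ideal procedure therefore has the same distribution as scanning all groups in uniformly random order and adding each one that is marked when reached. This scan keeps the two highest bids seen so far in every round, so its final set is complete.

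Fix a round, and let $C_0$ count the positions $j$ at which the $j$-th group holds one of the two highest bids from the first $j$ groups. Conditional on the groups in all later positions, this happens with probability at most $2/j$. Hence
$$\mathbb E\big[2^{C_0}\big]\le\prod_{j\le|B|}(1+2/j)\le3n^2.$$
By Markov's inequality and a union bound over rounds, at most $mL=K$ groups are added, except with probability $3n^2T2^{-L}$. In that case $2K$ searches suffice.

The real and ideal procedures can be coupled to agree on their first $2K$ searches, except with probability $2K4^{-L}$. Thus $W$ is complete except with probability at most $5n^2T2^{-L}\le T^{-2}$.

*The rule $f$.* Run this procedure independently in every bucket. Select the smallest empirically optimal grid reserve, using only the bids of the chosen groups, and let $f(b)$ be its distribution. With probability at least $1-1/T$, all the sets are complete. By (1), the reserve is then empirically optimal for all the bids.

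To bound the degree, write $f$ as a finite sum over the random orders and all search outcomes. Once these are fixed, each mark depends on one group and on members of the final set $W$. Within $B$, the selected reserve depends only on $W$. The outcomes in $B$ have a probability that is a product of at most $2K$ polynomials of degree at most $L\ell$ in the marks, and $|W|\le2K$. So the degree in $B$ is at most
$$2K(L\ell+1)=O\big(L\sqrt{K|B|}\big)=O\big(L^{3/2}\sqrt{m|B|}\big).$$
If $|B|\le K$, the degree is at most $|B|\le\sqrt{K|B|}$. □

### A.5. Proof of Lemma 5.3

Fix a bucket $B=B_j$, and write $h=2^j$ and $d=d_j$. Let $Z_g$ be the operator that evaluates a function with all bids of group $g$ replaced by 0. These operators commute. For $S\subseteq B$, define
$$\Pi_S=\prod_{g\in S}(I-Z_g)\prod_{g\in B\setminus S}Z_g.$$
Then $\sum_S\Pi_S=I$ and $\|\Pi_S\|\le2^{|S|}$. The function $\Pi_Sf$ does not depend on groups in $B\setminus S$. If $f$ has degree at most $d$ in $B$, then $\Pi_Sf=0$ whenever $|S|>d$.

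Let $A\ge d$ be an integer. For $1\le|S|\le d$, let $Q_S$ be the polynomial of degree below $|S|$ that agrees with $w^A$ at the nodes $w=\delta_g^h$, $g\in S$. Put $Q_\emptyset=0$.

The nodes are distinct and lie in $[0,1/e]$. A divided difference of $w^A$ of order $l$ at these nodes is therefore at most $\binom Ale^{-(A-l)}$. By Newton's interpolation formula, the absolute values of the coefficients of $Q_S$ sum to at most
$$\sum_{l<d}\binom Ale^{-(A-l)}(1+1/e)^l\le4^d(2/e)^A.$$

Define
$$\mathcal M_j(z)=z^{hA}I-\sum_{|S|\le d}Q_S(z^h)\,\Pi_S.$$
The sum has degree below $hA$ in $z$. There are at most $(2n)^d$ sets $S$, so the norms of its coefficients total at most $(16n)^d(2/e)^A$. Choose $A=A_j=O(dL)$ so that this is at most $\epsilon=T^{-4}/(2L)$.

If $f$ has degree at most $d$ in $B$, then
$$\mathcal M_j(z)f=\sum_{|S|\le d}\big(z^{hA}-Q_S(z^h)\big)\Pi_Sf.$$
At $z=\delta_g$ with $g\in B$, every term with $g\in S$ vanishes. Hence $(I-Z_g)\mathcal M_j(\delta_g)f=0$.

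Finally, let $\mathcal L=\prod_j\mathcal M_j$ and $D=\sum_j2^jA_j$. The leading term of $\mathcal L$ is $z^DI$. The norms of its other coefficients total at most $(1+\epsilon)^L-1\le T^{-4}$. All the operators commute, so $(I-Z_g)\mathcal L(\delta_g)f=0$ for every group $g$. □
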